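# The cost of a size-independent residual in dissipativity-based symbolic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When finite abstractions are composed by dissipativity, each storage inequality contains an additive constant, the *residual*, and the residuals add up over the network. We ask how many states per subsystem keep this sum bounded while all nominal trajectories are reproduced to within $\eta$. We consider identical, smooth, incrementally passive subsystems with $n$ states and $m$ inputs, coupled through their input channels and regularly controllable in $n/m$ steps. Storage functions are required to vanish on the diagonal.

First, we show that with the interfaces of Swikir, Girard and Zamani, their consensus example on a weakly coupled ring of $N$ nodes needs $\Theta(\sqrt N)$ states per node. Second, we let the interface read the abstract internal input, which makes the number of states independent of $N$. For analytic subsystems, this number is $\Theta(\eta^{-n})$, the size of the usual grid, if and only if the subsystem is locally feedback linearizable. For generic smooth subsystems with $m<n$, it is $\Theta(\eta^{-2n})$. For planar single-input subsystems that fail the linearizability test everywhere, it is at least of order $\eta^{-3}$, and an example attains this bound.

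## I. Introduction

Symbolic models replace a control system by a finite one, on which controllers can be computed automatically. For a large network, one would like to abstract each subsystem separately, at a cost that does not depend on the number of subsystems.

Swikir, Girard and Zamani [1] adapted the dissipativity framework of [2] to finite abstractions and obtained a compositionality condition that can hold for networks of every size. Quantization, however, adds a residual $\epsilon_i$ to each storage inequality, and the network inherits their sum. The same sum appears in the stochastic version [3], whose infinite-horizon guarantee requires it to vanish. The accumulation was pointed out in [4], where it is avoided by returning to a small-gain condition. Linearizable and flat dynamics are known to simplify abstraction [5], [6], and state lattices in motion planning join grid points by exact trajectories [7]. These are constructions, without matching lower bounds. Lower bounds on abstraction size were obtained in [8] by rate-distortion theory, for autonomous systems and an averaged error.

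In this work, we study how far the residual of [1] can be reduced, for the class of networks and storage functions defined in Section II. For the example of [1] with $K$ states per scalar subsystem and weak coupling, it can be improved from order $K^{-1}$ to order $K^{-2}$, and on a ring no further (Theorem 1). After exchanging two quantifiers it can be removed, and we identify the least size-independent number of states exactly (Theorem 2). At resolution $\eta$, this number behaves as follows (Theorems 3–6).

| Subsystem, under Assumptions 1 and 2 | States per subsystem |
|---|---|
| any | $O(\eta^{-2n})$ |
| locally feedback linearizable | $\Theta(\eta^{-n})$ |
| analytic, not locally feedback linearizable | $\Omega(\eta^{-n-1/8})$ |
| $n=2$, $m=1$, linearizability test fails everywhere | $\Omega(\eta^{-3})$, attained |
| generic smooth, $m<n$ | $\Theta(\eta^{-2n})$ |

The upper bounds adapt the ideas of [5]–[7]. The main contribution is the lower bounds, which allow nondeterministic abstractions with arbitrarily placed states. To our knowledge, neither the necessity of linearizability nor the exponents $2n$ and $3$ were known. All bounds concern the residual of storage functions, and do not exclude other ways of estimating the output error.

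## II. Notation and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the infinity norm and $[a;b]$ for an interval of integers. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the subsystem, but not on $\eta$, $\delta$ or $N$. Throughout, $\eta>0$ is sufficiently small.

### B. Discrete-time control systems

We consider subsystems

$$\Sigma:\qquad x^+=f(x,u+w),\qquad y_1=x,\qquad y_2=h(x),$$

with $f\in C^\infty$, state $x\in\mathbb R^n$, external input $u\in\mathbb R^m$ and internal input $w\in\mathbb R^m$. The passivating feedback of [1] is absorbed into $f$.

**Assumption 1.** There are $\alpha,\kappa\in\mathcal K_\infty$, a quadratic form $\mathcal Q$, and a continuous function $\mathcal G$ such that $\mathcal G(x,x)=0$, $\mathcal G(x,x')\ge\alpha(\|x-x'\|)$, and, for all arguments,

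$$\mathcal G\big(f(x,u+w),f(x',u+w')\big)-\mathcal G(x,x')\le-\kappa(\mathcal G(x,x'))+\mathcal Q\big(w-w',h(x)-h(x')\big).\tag{1}$$

Let $F_l(x,\mathbf v)$ be the state reached from $x$ under the total inputs $\mathbf v=(v_0,\dots,v_{l-1})$, where $v=u+w$.

**Assumption 2.** We have $n=rm$ for an integer $r$. There are a nonempty compact set $X\subset\mathbb R^n$ and a compact box $V\subset\mathbb R^m$ with nonempty interior such that:

- (i) $f(X\times V)=X$;
- (ii) $\partial_{\mathbf v}F_r$ is invertible on $X\times V^r$;
- (iii) $\|f(x,v)-f(x,v')\|\ge c\|v-v'\|$ for all $x$ near $X$ and all $v,v'\in\mathbb R^m$.

Every nonempty compact forward invariant set contains a set satisfying (i), namely the intersection of its iterated images.

A trajectory $x_{k+1}=f(x_k,v_k)$ with $x_0\in X$ and all $v_k\in V$ is called *nominal*. By (i), nominal trajectories extend to negative times. Together with (ii), this shows that $F_l$ is a submersion at every point of $X\times V^l$ for $l\le r$, and that $X$ is the closure of its interior.

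A network consists of $N$ copies of $\Sigma$ coupled by $w=M[h(x_1);\dots;h(x_N)]$. We call $M$ *admissible* if

$$\sum_{i=1}^N\mathcal Q\big((My)_i,y_i\big)\le0\quad\text{for all }y.\tag{2}$$

This is the matrix inequality of [1, Theorem 2] with unit weights. Every $N$-tuple of nominal trajectories is a trajectory of the network, with $u_i=v_i-w_i$.

### C. Abstractions and storage functions

An abstraction of subsystem $i$ consists of finite sets $\hat X_i,\hat U_i,\hat W_i$, a transition map $\hat f_i:\hat X_i\times\hat U_i\times\hat W_i\rightrightarrows\hat X_i$ with nonempty values, and an output map $\pi_i:\hat X_i\to\mathbb R^n$. Abstractions are coupled by $\hat w=M[h(\pi_1\hat x_1);\dots;h(\pi_N\hat x_N)]$, and $\hat W_i$ must contain all resulting values of $\hat w_i$.

**Definition 1.** A function $\mathcal S_i$ is a *storage function with residual* $\epsilon_i\ge0$ if $\mathcal S_i(\pi_i\hat x,\hat x)=0$, $\mathcal S_i(x,\hat x)\ge\alpha(\|x-\pi_i\hat x\|)$, and, for some $\sigma_i\in\mathcal K_\infty$,

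$$\mathcal S_i\big(f(x,u+w),\hat x^+\big)-\mathcal S_i(x,\hat x)\le-\sigma_i(\mathcal S_i(x,\hat x))+\mathcal Q\big(w-\hat w,h(x)-h(\pi_i\hat x)\big)+\epsilon_i\tag{3}$$

holds with the quantifiers $\forall x,\hat x,\hat u,\hat w\ \ \exists u\ \ \forall w\ \ \exists\hat x^+\in\hat f_i(\hat x,\hat u,\hat w)$. It is *blind* if $u$ can be chosen independently of $\hat w$.

**Remark 1.** The storage functions of [1, Definition 2] are blind. Interfaces that read $\hat w$ were used for infinite abstractions in [9]. We take identity weighting matrices and no input-dependent term, as in the construction of [1, Theorem 3], and we require $\mathcal S_i$ to vanish on the diagonal. The function $\alpha$ is fixed, since it sets the scale of the residual.

Putting $x=\pi_i\hat x$ and $w=\hat w$ in (3) gives a successor $\hat x^+$ with

$$\|f(\pi_i\hat x,u+\hat w)-\pi_i\hat x^+\|\le\delta_i:=\alpha^{-1}(\epsilon_i).\tag{4}$$

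This is the only consequence of (3) used in our lower bounds.

A single equilibrium is an abstraction with zero residual, so we must also say how much behavior an abstraction retains.

**Definition 2.** An abstract network has *resolution* $\eta$ if, for every $N$-tuple of nominal trajectories $x_i(\cdot)$, it has an initial state and a controller such that all closed-loop runs satisfy $\|\pi_i\hat x_i(k)-x_i(k)\|\le\eta$ for all $i,k$.

**Definition 3.** A finite set $P\subset\mathbb R^n$ is an *$(\eta,\delta)$-skeleton* if every nominal trajectory has a *shadow*, meaning points $p_k\in P$ and inputs $\nu_k\in\mathbb R^m$ with

$$\|p_k-x_k\|\le\eta,\qquad\|p_{k+1}-f(p_k,\nu_k)\|\le\delta\qquad(k\ge0).$$

The least size of such a set is $K(\eta,\delta)$.

Since $X$ has interior points, $K(\eta,\delta)\ge c\eta^{-n}$. Rounding to a grid gives $K(\eta,\eta)\le C\eta^{-n}$. For $\delta\le\eta$, every shadow satisfies $\|f(p_k,\nu_k)-f(p_k,v_k)\|\le C\eta$, so (iii) gives

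$$\|\nu_k-v_k\|\le C\eta.\tag{5}$$

## III. Compositionality Result

In the abstract network, $\hat w$ is determined by $\hat x$. Thus the argument of [1, Theorem 2] does not need blindness. Adding the inequalities (3) and using (2) yields

$$\sum_i\mathcal S_i^+-\sum_i\mathcal S_i\le-\sum_i\sigma_i(\mathcal S_i)+\sum_i\epsilon_i.$$

We call $\sum_i\epsilon_i$ the *network residual*. When it is zero, all tracking errors converge to zero.

### A. Blind storage functions

Consider the example of [1] with scalar subsystems and feedback gain $1/2$:

$$f(x,v)=\tfrac12x+v,\quad h(x)=x,\quad\mathcal Q(w,y)=w^2+wy,\quad M=A-I,\quad A=e^{-L\tau}.\tag{6}$$

Here $L$ is the Laplacian of an undirected graph, so $A$ is symmetric, stochastic and positive definite. The matrix $M$ is admissible because $M^2+M=(A-I)A\preceq0$. We take $X=[-1,1]$, $V=[-\frac12,\frac12]$ and $\alpha(t)=t^2/2$.

**Theorem 1.** Consider the network (6).

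(a) Let $i\ne j$ and $\eta\le A_{ij}^2$. For any abstract network of resolution $\eta$ with blind storage functions,

$$\delta_i+\delta_j\ge\frac{(1-A_{ij}^2)(1-A_{ii}-A_{ij})}{|\hat X_i|}.$$

(b) If all $A_{ii}\ge3/4$ and $K\ge17$, there are abstractions with $K$ states each, resolution $16/(K-1)$, and blind storage functions with $\epsilon_i=16/(K-1)^2$.

*Proof.* (a) Put $Y_l=\pi_l(\hat X_l)$, $\theta=A_{ij}^2$ and $b=1-A_{ii}-A_{ij}$. Fix $\hat x_i$ and $\hat u_i$. By blindness and (4), there is a number $\beta_i$ such that

$$\operatorname{dist}\Big(\beta_i+\sum_{l\ne i}A_{il}y_l,\;Y_i\Big)\le\delta_i\quad\text{for all }y_l\in Y_l.$$

The same argument at node $j$, with all states except the $i$-th frozen, gives $\operatorname{dist}(\beta_j+A_{ij}y,Y_j)\le\delta_j$ for all $y\in Y_i$. Substituting one bound into the other, we find $\beta$ such that

$$\operatorname{dist}(\beta+\theta y+z,Y_i)\le\delta_i+\delta_j\quad\text{for all }y\in Y_i,\ z\in Z:=\sum_{l\ne i,j}A_{il}Y_l.$$

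By Definition 2, every point of $[-b,b]$ lies within $b\eta\le b\theta$ of $Z$. Hence the interval $J=\beta/(1-\theta)+[-b,b]$ satisfies $J\subseteq\beta+\theta J+Z$. The number $D=\max_{y\in J}\operatorname{dist}(y,Y_i)$ therefore satisfies $D\le\theta D+\delta_i+\delta_j$. Also $|Y_i|D\ge b$, because $|Y_i|$ intervals of radius $D$ cover $J$. The claim follows.

(b) Let $\hat X_i$ be the grid of mesh $\gamma=8/(K-1)$ in $[-4,4]$. Let $\hat U_i$ be a finite $\gamma$-dense subset of $[-2,2]$. The absolute row sums of $M$ are at most $1/2$, so we may take $\hat W_i\subset[-2,2]$. Let $\hat x^+$ be a grid point nearest to $\hat u+\hat w$, and put $u=\hat u-\hat x/2$.

The error $e=x-\hat x$ obeys $e^+=e/2+(w-\hat w)+\varrho$ with $|\varrho|\le\gamma/2$. For $\mathcal S=e^2/2$,

$$\mathcal S^+\le(e/2+w-\hat w)^2+\varrho^2\le\tfrac12\mathcal S+\mathcal Q(w-\hat w,e)+\gamma^2/4.$$

If all abstract states are within $2\gamma\le1$ of their nominal values, then $|\hat w_i|\le1$. A suitable $\hat u_i$ then puts $\hat x_i^+$ within $2\gamma$ of the next nominal value. ∎

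**Remark 2.** On a ring with $N\ge3$ and fixed $\tau\le1/8$, one has $A_{ii}\ge e^{-2\tau}\ge3/4$ and $A_{i,i\pm1}\ge\tau e^{-2\tau}$. Fix a small $\eta$ and a positive bound on the network residual. By Theorem 1, blind storage functions then require and achieve $\Theta(\sqrt N)$ states per node. The estimate in [1] is linear in the mesh and leads to order $N$.

### B. General storage functions

Without blindness, the network problem reduces to a question about one subsystem.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) In an abstract network of resolution $\eta$ with residuals $\epsilon_i$, each $\pi_i(\hat X_i)$ is an $(\eta,\alpha^{-1}(\epsilon_i))$-skeleton.

(b) Fix $\varepsilon\ge0$ and an admissible coupling matrix for each $N$. Let $K^*$ be the least integer such that, for every $N$, some abstract network with at most $K^*$ states per subsystem has resolution $\eta$ and network residual at most $\varepsilon$. Then $K^*=K(\eta,0)$.

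*Proof.* (a) In Definition 2, consider a closed-loop run whose $i$-th component always takes the successor given by (4). Its outputs form a shadow.

(b) Let $P$ be an $(\eta,0)$-skeleton; one exists by Theorem 3 below. Delete the points that lie on no shadow, so that every point has an exact successor in $P$. Put $\hat X_i=\hat U_i=P$. Let $\hat f_i(p,q,\hat w)$ be $q$ if $q\in f(p,\mathbb R^m)$, and a fixed exact successor of $p$ otherwise.

Write this value as $f(p,\nu)$ and choose $u=\nu-\hat w$. By (1), $\mathcal G$ is a storage function with zero residual. The abstract inputs $p_1,p_2,\dots$ generate any prescribed shadow, so the resolution is $\eta$. Thus $K^*\le K(\eta,0)$.

Conversely, for each $N$ some residual is at most $\varepsilon/N$. By (a), there are $(\eta,\delta^{(N)})$-skeletons of size at most $K^*$ with $\delta^{(N)}\to0$. Discard their points farther than $\eta$ from $X$, list the rest as $K^*$-tuples, and pass to a convergent subsequence.

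Given a nominal trajectory, (5) and a diagonal argument give a further subsequence along which, for each $k$, the index of $p_k$ is eventually constant and $\nu_k$ converges. The limit is an exact shadow in the limiting tuple. Hence $K(\eta,0)\le K^*$. ∎

## IV. Construction of Symbolic Models

We now construct exact skeletons. Let $\mathcal W=X\times V^{r-1}$ be the set of nominal *windows* of $r-1$ steps.

**Definition 4.** The subsystem is *linearizable at* $\omega\in\mathcal W$ if there is a smooth submersion $\phi$ into $\mathbb R^m$, defined near $F_{r-1}(\omega)$, such that $\phi(F_{r-1}(x,\mathbf v))$ does not depend on $\mathbf v$ near $\omega$. It is *locally feedback linearizable* if this holds at every $\omega\in\mathcal W$.

Thus $\phi$ is an output of relative degree $r$. As the next proof shows, $r$ consecutive values of such outputs are local coordinates in which the dynamics is a shift register. The coordinates may change along the trajectory.

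**Theorem 3.** Under Assumption 2:

(a) $K(\eta,0)\le C\eta^{-2n}$;

(b) $K(\eta,0)\le C\eta^{-n}$ if $\Sigma$ is locally feedback linearizable.

*Proof.* Let $\gamma=c\eta$ with $c$ small.

(a) The map $E(x,\mathbf v)=(x,F_r(x,\mathbf v))$ is a local diffeomorphism on a compact neighborhood $\mathcal N$ of $X\times V^r$. It is therefore at most $C$-to-one on $\mathcal N$. Let $P$ consist of all states on the $r$-step trajectories $(x,\mathbf v)\in\mathcal N$ with $E(x,\mathbf v)\in\gamma\mathbb Z^{2n}$. Then $|P|\le C\gamma^{-2n}$.

Given a nominal trajectory, round $x_0,x_r,x_{2r},\dots$ to $\gamma\mathbb Z^n$. By the inverse function theorem, consecutive rounded points are joined by exact trajectories within $C\gamma$ of the nominal one. Their concatenation is a shadow in $P$.

(b) By compactness, finitely many functions $\phi$ serve all windows, each window on a ball of fixed radius. For the same reason, all neighborhoods and derivative bounds below are uniform. Extend a nominal trajectory to negative times, and let $\phi_k$ serve the window ending at $x_k$.

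For $l\in[0;r-1]$, the function $\psi_{k,l}(x)=\phi_{k+l}(F_l(x,\boldsymbol\nu))$ does not depend on $\boldsymbol\nu$ near the nominal values. Indeed, $F_{r-1-l}$ is a submersion, so every $x$ near $x_k$ occurs at time $k$ in a perturbation of the window ending at $x_{k+l}$. Put $\Psi_k=(\psi_{k,0},\dots,\psi_{k,r-1})$. Then

$$\psi_{k+1,l}(f(x,\nu))=\psi_{k,l+1}(x)\qquad(l\le r-2).\tag{7}$$

Regard $z_j=\phi_j(x_j)$ as a function of the preceding inputs. By (ii), it is a submersion in $(v_{j-r},\dots,v_{j-1})$. It does not depend on the last $r-1$ of these, so $\partial z_j/\partial v_{j-r}$ is invertible. Consequently the Jacobian of $(z_k,\dots,z_{k+r-1})$ with respect to $(v_{k-r},\dots,v_{k-1})$ is block triangular and invertible. It equals $D\Psi_k(x_k)\,\partial_{\mathbf v}F_r$, so $\Psi_k$ is a local diffeomorphism.

Round each $z_j$ to $\hat z_j\in\gamma\mathbb Z^m$ and put

$$p_k=\Psi_k^{-1}(\hat z_k,\dots,\hat z_{k+r-1})=x_k+O(\gamma).$$

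Since $\partial z_{k+r}/\partial v_k$ is invertible, some $\nu_k=v_k+O(\gamma)$ solves $\psi_{k+1,r-1}(f(p_k,\nu_k))=\hat z_{k+r}$. By (7), $f(p_k,\nu_k)=p_{k+1}$.

It remains to count the points $p_k$ over all trajectories and times. Classify them by the functions $\phi_k,\dots,\phi_{k+r-1}$ and by the cell of a fixed fine partition of $\mathcal W$ that contains the window starting at $x_k$. There are at most $C$ classes. Within one class, the maps $\Psi_k$ agree and are injective on a ball containing all its points $p_k$. They send these points into a bounded part of $\gamma\mathbb Z^n$, so each class has at most $C\gamma^{-n}$ points. ∎

## V. Lower Bounds

For $r=1$, every subsystem is locally feedback linearizable. In this section, $r\ge2$ and Assumption 2 holds.

### A. Necessity of linearizability

At $\omega\in\mathcal W$, the matrix $\partial_{\mathbf v}F_{r-1}$ has rank $n-m$ by (i) and (ii). Reorder the coordinates of $F_{r-1}$ as $(s,t)\in\mathbb R^{n-m}\times\mathbb R^m$ so that $(x,s)$ is a chart near $\omega$. In this chart,

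$$F_{r-1}=(s,g(x,s)),$$

and $\partial_xg$ has rank $m$ because $F_{r-1}$ is a submersion. A point of such a chart is *curved* if there are vectors $e,d$ with

$$\partial_xg\,e=0,\qquad\partial_s\partial_xg\,[e,d]\ne0.\tag{8}$$

The next lemma is a version of the classical involutivity test [10].

**Lemma 1.** If no point near $\omega$ is curved, then $\Sigma$ is linearizable at $\omega$.

*Proof.* The hypothesis gives $\partial_{s_l}\partial_xg=\Gamma_l\,\partial_xg$ with smooth matrices $\Gamma_l$. By uniqueness for linear differential equations, $\ker\partial_xg(x,s)$ does not depend on $s$.

Let $s^*$ be the value of $s$ at $\omega$, and put $\psi=g(\cdot,s^*)$. Each $g(\cdot,s)$ is locally constant on the fibers of the submersion $\psi$. Hence $g(x,s)=G(\psi(x),s)$ with $G(z,s^*)=z$. Solving $t=G(z,s)$ for $z$ defines a submersion $z=\phi(s,t)$ with $\phi(F_{r-1}(x,\mathbf v))=\psi(x)$. ∎

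**Theorem 4.** Suppose that $\Sigma$ is not linearizable at some interior point of $\mathcal W$, or that $f$ is analytic near $X\times V$ and $\Sigma$ is not locally feedback linearizable. Then, for $0\le\delta\le\eta$,

$$K(\eta,\delta)\ge c\,\eta^{-n}\Big(\sqrt\eta+\frac\delta\eta\Big)^{-1/4}.$$

*Proof.* Some interior point of $\mathcal W$ is curved. In the first case this follows from Lemma 1. In the second, take a chart at a window where linearizability fails, and let $\Pi$ be the orthogonal projector onto $\ker\partial_xg$. The analytic maps $(\partial_{s_l}\partial_xg)\Pi$ do not all vanish identically near that window. Curved points are therefore dense near it, and some are interior to $\mathcal W$.

*Step 1: a four-point inequality.* Let $e,d$ be unit vectors satisfying (8) at the interior curved point. There are $\beta\in(0,1)$ and a cube $B$ about this point such that, for $(x,s),(x',s')\in B$,

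$$\|g(x,s)-g(x',s)-g(x,s')+g(x',s')\|\ge\beta|\lambda\mu|\tag{9}$$

whenever $\|x-x'-\lambda e\|\le\beta|\lambda|$ and $\|s-s'-\mu d\|\le\beta|\mu|$. Indeed, the vector on the left is an average of $\partial_s\partial_xg\,[x-x',s-s']$ over points of $B$.

Shrink $B$ so that it consists of nominal windows and carries a smooth field $\tilde e(x,s)\in\ker\partial_xg(x,s)$ with $\|\tilde e-e\|\le\beta/2$.

*Step 2: an array of windows.* Let $P$ be an $(\eta,\delta)$-skeleton. Put $R=\lfloor1/(\Lambda\sqrt\eta)\rfloor$, with a constant $\Lambda$ chosen below. For $(x,s)$ in the concentric cube $\frac12B$ and $i,j\in[1;R]$, define

$$x^i=x+i\Lambda\eta\,\tilde e(x,s),\qquad s^j=s+j\Lambda\eta\,d,\qquad y^j=(s^j,g(x,s^j)).$$

All displacements are $O(\sqrt\eta)$ and $\partial_xg(x,s)\tilde e(x,s)=0$. Hence $\|g(x^i,s^j)-g(x,s^j)\|\le C\eta$.

Shadow a nominal trajectory that starts with the window $(x^i,s^j)$. Using (5), we obtain $p_{ij},q_{ij}\in P$ such that

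$$\|p_{ij}-x^i\|\le C_0\eta,\qquad\|q_{ij}-y^j\|\le C_0\eta,\qquad\|q^t_{ij}-g(p_{ij},q^s_{ij})\|\le C_0\delta.\tag{10}$$

Here $q=(q^s,q^t)$, and $C_0$ does not depend on $\Lambda$. Take $\Lambda=4C_0/\beta$. For $i\ne i'$, the points $p_{ij},p_{i'j'}$ satisfy the first hypothesis of (9) with $\lambda=(i-i')\Lambda\eta$. For $j\ne j'$, the points $q^s_{ij},q^s_{i'j'}$ satisfy the second with $\mu=(j-j')\Lambda\eta$. In particular, $p_{ij}$ determines $i$ and $q_{ij}$ determines $j$.

The pairs $(p_{ij},q_{ij})$ thus form a bipartite graph with $R^2$ distinct edges. Let $Z\ge R$ be its number of vertices.

If $(x,s)$ is uniformly distributed in $\frac12B$, every $x^i$ and every $y^j$ has density at most $C$. This holds because, for fixed $s$, the map $x\mapsto x^i$ is $C^1$-close to the identity and $g(\cdot,s^j)$ is a submersion. The expected number of points of $P$ within $C_0\eta$ of any one of them is at most $C|P|\eta^n$. We can therefore fix $(x,s)$ so that

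$$Z\le CR|P|\eta^n.\tag{11}$$

*Step 3: double counting.* We use a weighted form of the Kővári–Sós–Turán argument [11]. Let $S$ be the sum of $|i-i'|$ over all triples $(p,p',q)$ in which $p,p'$ are neighbors of $q$ with indices $i\ne i'$.

The neighbors of a vertex have distinct indices. A vertex $q$ of degree $D$ therefore contributes at least $(D^3-D)/3$. By convexity,

$$3S\ge R^6/Z^2-R^2.$$

Now fix $p,p'$. If two of their common neighbors have indices $j\ne j'$, then (9) and (10) give

$$\beta\Lambda^2\eta^2|i-i'||j-j'|\le4C_0\delta.$$

So $p,p'$ have at most $1+C\delta/(\eta^2|i-i'|)$ common neighbors, and $S\le Z^2(R+C\delta\eta^{-2})$.

Combining the two bounds and using $Z\ge R$, we get

$$\Big(\frac ZR\Big)^4\ge\frac{cR^2}{R+\delta\eta^{-2}}\ge\frac{c}{\sqrt\eta+\delta/\eta}.$$

Together with (11), this proves the theorem. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, with $f$ analytic near $X\times V$. Then $K^*=O(\eta^{-n})$ if and only if $\Sigma$ is locally feedback linearizable. Otherwise $K^*\ge c\eta^{-n-1/8}$, and abstractions of resolution $\eta$ with at most $C_1\eta^{-n}$ states each have network residual at least $N\alpha(c\eta)$, where $c$ depends on $C_1$.

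*Proof.* Combine Theorems 2, 3(b) and 4. For the last claim, either $\delta_i>\eta$ or Theorem 4 gives $\sqrt\eta+\delta_i/\eta\ge c$. In both cases $\delta_i\ge c\eta$ for small $\eta$. ∎

### B. Generic subsystems

The remaining bounds use a random nominal trajectory. Fix $x_0\in X$, and let the $v_k$ be independent and uniform on $V$. By (ii) and compactness, $F_r(x,\cdot)$ is at most $C$-to-one on $V^r$, with Jacobian bounded away from zero. Given the past up to time $k$, the state $x_{k+r}$ thus has density at most $C$. For $k\ge r$ and any points $q_0,\dots,q_J$, it follows that

$$\Pr\big[\|x_{k+jr}-q_j\|\le\eta\ \text{ for all }j\in[0;J]\big]\le(C\eta^n)^{J+1}.\tag{12}$$

**Theorem 5.** Let $n=rm$ with $r\ge2$. There is a comeager set $\mathcal R\subset C^\infty(\mathbb R^{n+m},\mathbb R^n)$, in the Whitney topology, such that every $f\in\mathcal R$ satisfying Assumption 2 has $K(\eta,0)=\Theta(\eta^{-2n})$.

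*Proof.* By Theorem 3(a), only the lower bound is needed.

*Step 1: exact transition graphs are sparse.* We use the multijet transversality theorem for $0$-jets [12, Ch. II, Theorem 4.13]. It states that, for a given submanifold of the space of tuples $(z_e,y_e)_{e=1}^E$ with distinct $z_e$, the map $(z_e)_e\mapsto(z_e,f(z_e))_e$ is transverse to that submanifold for a comeager set of $f$.

Take a directed graph with $E$ edges and $Z$ vertices, none isolated, with loops allowed. As the points $p\in\mathbb R^n$ and inputs $\nu_e\in\mathbb R^m$ vary, the tuples

$$z_e=(p_{\mathrm{tail}(e)},\nu_e),\qquad y_e=p_{\mathrm{head}(e)}$$

form a linear space of dimension $nZ+mE$. Let $\mathcal R$ be the set of $f$ for which transversality holds for all these countably many spaces, restricted to distinct $z_e$. The image of $(z_e)_e\mapsto(z_e,f(z_e))_e$ has codimension $nE$. A nonempty transverse intersection therefore forces $nZ+mE\ge nE$, that is,

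$$(r-1)E\le rZ.\tag{13}$$

Let $f\in\mathcal R$ and let $P$ be an $(\eta,0)$-skeleton. Draw an edge $p\to q$ between points of $P$ when $q=f(p,\nu)$ for some $\nu$. Distinct edges have distinct pairs $(p,\nu)$. Hence every set of edges satisfies (13), with $Z$ the number of its endpoints.

*Step 2: anchored paths.* Give each edge $r-1$ tokens, as in pebble arguments for sparse graphs [13]. By (13) and Hall's theorem, each token can be assigned to the tail or the head of its edge so that no vertex receives more than $r$ tokens.

Call a path $e_1,\dots,e_r$, with repetitions allowed, *anchored* if for some $i\in[0;r]$ each of $e_1,\dots,e_i$ has a head token and each of $e_{i+1},\dots,e_r$ has a tail token. Such a path can be reconstructed outward from its vertex at position $i$, with at most $r$ choices per edge. There are thus at most $(r+1)r^r|P|$ anchored paths.

We claim that every path $e_1,\dots,e_{2r-1}$ contains an anchored subpath. Let $a_k$ be the number of tail tokens of $e_k$. At the vertex between $e_k$ and $e_{k+1}$, we have $(r-1-a_k)+a_{k+1}\le r$. Therefore

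$$a_{k+1}\le a_k+1.$$

If $a_1,\dots,a_r\ge1$, the first $r$ edges are anchored. Otherwise $a_k=0$ for some $k\le r$. Then $a_k,\dots,a_{k+r-2}\le r-2$, so these $r-1$ edges have head tokens. The edge $e_{k+r-1}$ has a token at one of its ends. In either case $e_k,\dots,e_{k+r-1}$ is anchored.

*Step 3: covering.* Every shadow contains an anchored subpath starting at some time $k\in[r;2r-1]$. Its endpoints are within $\eta$ of $x_k$ and $x_{k+r}$. By (12) and a union bound,

$$1\le r(r+1)r^r\,|P|\,(C\eta^n)^2.$$

Hence $|P|\ge c\eta^{-2n}$. ∎

### C. Planar subsystems

In the plane, under a stronger hypothesis, the exponent of Theorem 4 can be replaced by a sharp one. We use the Szemerédi–Trotter theorem in the form proved in [14]. It states that $a$ points and $b$ simple plane arcs, any two of which meet at most once, have at most $C((ab)^{2/3}+a+b)$ incidences.

**Theorem 6.** If $n=2$, $m=1$, and every point of $\mathcal W$ is curved, then $K(\eta,0)\ge c\eta^{-3}$.

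*Proof.* Here (8) says that the rows $\partial_xg$ and $\partial_s\partial_xg$ are independent. In a small box of a chart, the arcs $s\mapsto(s,g(x,s))$ for two distinct states $x,x'$ meet at most once. Otherwise, by Rolle's theorem, $x-x'$ would be annihilated by an average of each of the two rows, and these averages are independent. Cover $\mathcal W$ by finitely many such open boxes.

Let $P$ be an $(\eta,0)$-skeleton of size $K$. We may assume $K\le\eta^{-3}$. Form the directed graph of all pairs $(p_k,p_{k+1})$ that occur in shadows. By (5), each edge is an incidence in one of the boxes. The number of edges from $S\subseteq P$ to $S'\subseteq P$ therefore satisfies

$$I(S,S')\le C\big((|S||S'|)^{2/3}+|S|+|S'|\big).\tag{14}$$

Call a vertex *heavy* if its in-degree or out-degree exceeds $D=\eta^{-3/2}$. By (14), there are at most $C(K^2D^{-3}+K/D)\le C\eta^{-3/2}$ heavy vertices. Let $H$ be the adjacency matrix of the remaining vertices. We bound its spectral norm from both sides.

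Put $T=2\lceil\eta^{-1/4}\rceil$. By (12), the probability that one of $x_2,\dots,x_{T+2}$ is within $\eta$ of a heavy vertex is at most $CT\eta^{1/2}\le1/2$. At most $K\|H\|_2^T$ paths with $T$ edges avoid the heavy vertices. Again by (12), each of them shadows this segment with probability at most $(C\eta)^T$. Thus $1/2\le K(C\eta\|H\|_2)^T$. Since $(2K)^{1/T}\to1$ as $\eta\to0$,

$$\|H\|_2\ge c/\eta.\tag{15}$$

For sets without heavy vertices, we also have $I(S,S')\le D\min(|S|,|S'|)$. Combined with (14), this gives

$$I(S,S')\le C(|S||S'|)^{2/3}+C\sqrt{D|S||S'|}.$$

Let $\xi,\xi'$ be nonnegative Euclidean unit vectors. Then

$$\xi^TH\xi'=\int_0^1\!\!\int_0^1I(\{\xi>t\},\{\xi'>t'\})\,dt\,dt',$$

and $|\{\xi>t\}|\le\min(K,t^{-2})$. Over $[0,1]$, the $2/3$ power of this bound has integral at most $4K^{1/6}$, and its square root has integral at most $1+\ln K$. Hence

$$\|H\|_2\le CK^{1/3}+C\eta^{-3/4}(1+\ln K)^2.$$

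The last term is $o(1/\eta)$, so (15) gives $K\ge c\eta^{-3}$. ∎

## VI. Example

We add one filter state to each node of the consensus network (6):

$$a^+=\tfrac12a+u+w,\qquad b^+=\tfrac12\big(b+\vartheta(a,a^+)\big),\qquad h(a,b)=a.$$

We consider $\vartheta=a+a^+$ and $\vartheta=\chi(a)\chi(a^+)$. Here $\chi$ is smooth, $1$-Lipschitz, bounded by $4$ in absolute value, and equal to the identity on $[0,3]$.

In both cases the partial derivatives of $\vartheta$ are bounded by $4$. Increments therefore satisfy

$$(\Delta b^+)^2\le\tfrac12(\Delta b)^2+16(\Delta a)^2+16(\Delta a^+)^2.$$

For $\mathcal G=\frac56(\Delta a)^2+\frac1{96}(\Delta b)^2$, this gives

$$\mathcal G^+\le\big(\tfrac12\Delta a+\Delta w\big)^2+\tfrac16(\Delta a)^2+\tfrac1{192}(\Delta b)^2=\tfrac12\mathcal G+\mathcal Q(\Delta w,\Delta a).\tag{16}$$

So Assumption 1 holds with the supply rate of (6), and $M=e^{-L\tau}-I$ is admissible for every undirected graph.

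With $V=[\frac12,1]$, the box $[1,2]\times[1,4]$ is forward invariant. Let $X$ be the intersection of its iterated images. Using $(a_1,a_2)$ in place of $(v_0,v_1)$, we find

$$\partial b_2/\partial a_1=\tfrac14\partial_2\vartheta(a_0,a_1)+\tfrac12\partial_1\vartheta(a_1,a_2)\ge\tfrac34.$$

Hence Assumption 2 holds with $r=2$.

*The sum.* For $\vartheta=a+a^+$, the output $\phi=2b-a$ satisfies $\phi^+=a+b$, which does not depend on the input. Theorem 3(b) gives $K^*=\Theta(\eta^{-2})$.

*The product.* Here $g((a,b),s)=(b+as)/2$. The rows $(s/2,1/2)$ and $(1/2,0)$ are independent, so Theorem 6 applies. For a matching skeleton, we adapt Elekes's point–line grid [15] so that it is preserved by the dynamics. Put $\ell=\lceil10/\eta\rceil$ and

$$P=\{(i/\ell,\ j/\ell^2):\ i,j\text{ odd}\}\cap\big([0,3]\times[0,5]\big).$$

Start at the point of $P$ obtained by rounding each coordinate of the initial state. From $(i,j)$, choose $i'$ within $2$ of $\ell a^+$, where $a^+$ is the next nominal value, such that $j+ii'\equiv2\pmod4$. This is possible because $i$ is odd. Then $i'$ and $j'=(j+ii')/2$ are odd, and $(i,j)\to(i',j')$ is an exact transition.

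The errors satisfy $|\Delta a|\le2/\ell$ and $|\Delta b^+|\le\frac12|\Delta b|+5/\ell$. They stay at most $10/\ell\le\eta$, so the shadow remains in $P$. Since $|P|=O(\ell^3)$, we obtain $K^*=\Theta(\eta^{-3})$.

*A generic perturbation.* Perturb either map $f$ by a smooth term whose values and first derivatives are uniformly bounded by a small $\zeta$. The middle expression in (16) is positive definite in $(\Delta a,\Delta b,\Delta w)$, so the bound on $\mathcal G^+$ grows by a factor of at most $1+C\zeta$. Thus $\mathcal G/(1+C\zeta)$ satisfies Assumption 1 with the same supply rate.

For small fixed $\beta>0$, the unperturbed map sends $[1-\beta,2+\beta]\times[1-10\beta,4+10\beta]$ into its interior and satisfies (ii) there. So Assumption 2 also persists. By Theorem 5, a comeager set of sufficiently small perturbations has $K^*=\Theta(\eta^{-4})$.

These three networks have the same dimensions, coupling and supply rate, and their optimal exponents are $2$, $3$ and $4$.

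## VII. Conclusion

We studied the number of states needed to keep the residual of a dissipativity-based abstraction bounded as the network grows. With blind storage functions, this number is unbounded already for the example of [1]. With the storage functions of Definition 1, under Assumptions 1 and 2, it equals the size of the smallest exact skeleton of one subsystem. An analytic subsystem attains the size of the usual grid exactly when it is locally feedback linearizable, and a generic smooth subsystem with $m<n$ requires its square. We do not claim that the exponents in Theorem 4 are sharp. Couplings outside the input channel, and input dimensions that do not divide $n$, remain open.
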